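\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=red,linkcolor=red]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\fA}{\mathfrak A}
\newcommand{\MAE}{\operatorname{MAE}}

\title{The exact error of Fourier minimization for noisy time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

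\begin{document}
\maketitle

\begin{abstract}
Burstein, Iosevich, Mayeli and Nathan fill in the missing values of a time series by minimizing the $L^1$ norm of its Fourier transform. They observe that this often works on data which violate their spectral concentration hypothesis. We determine what the method does on such data. The series consists of a trend, seasonal terms, a stationary linear process and Gaussian noise, and any fixed proportion of its values is missing at random, singly or in runs. We prove that every minimizer is asymptotically distributed like a Kolmogorov--Wiener interpolant for an effective spectrum, plus independent Gaussian noise. Both spectra are determined by an explicit system of equations with a unique solution. This gives the exact mean absolute error, with no sparsity assumption. For a Gaussian series with spectrum $w$ and a small proportion of isolated missing values, that error is $2\sqrt2/\pi$ times the harmonic mean of $\sqrt w$, and a slight quadratic loosening of the constraint reduces it for every $w$.
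\end{abstract}

\tableofcontents

\section{Introduction and main results}

Consider a time series $f:\Z_N\to\R$ whose values on a set $M\subset\Z_N$ have been lost. Logan's method replaces $f$ by a series $g$ which matches the surviving values and has the smallest possible $\|\wh g\|_1$. Burstein, Iosevich, Mayeli and Nathan \cite{BIMN} bound the error of this method when $\wh f$ is very strongly concentrated on a small set. They also record two experimental facts which their theorems do not explain. The method is often accurate without any such concentration, and it usually improves when the constraint on the observed values is loosened.

A series with a fixed amount of noise has Fourier coefficients of order one at most frequencies. Its imputation error does not tend to zero, and the question is to find it. For the best \emph{linear} interpolation with a \emph{known} spectrum, this is the subject of the classical theory of Kolmogorov \cite{Kol} and Wiener. We develop the corresponding theory for Logan's method, which is nonlinear and is not told the spectrum. The main result is Theorem \ref{thm:main}, which gives the limiting distribution of the errors. Theorem \ref{thm:system} supplies the quantities that appear in it, and Theorem \ref{thm:few} evaluates them when few values are missing.

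\subsection{Notation and conventions}

A \emph{signal} is a real function on $\Z_N$. With $\chi(s)=e^{2\pi is/N}$, its Fourier transform is $\wh f(\omega)=N^{-1/2}\sum_xf(x)\chi(-\omega x)$. We write $\avg$ for the average over $\Z_N$. Norms and inner products of functions are normalized:
\[
\|f\|_r=(\avg|f|^r)^{1/r},\qquad \langle f,g\rangle=\avg fg=\avg\re\big(\overline{\wh f}\,\wh g\big).
\]
A \emph{multiplier} is a function $c$ with $c(-\omega)=\overline{c(\omega)}$, identified with the operator $\wh{cf}=c\wh f$. Multipliers are exactly the operators on signals that commute with translations. We write $X^*$ for the adjoint of $X$. The \emph{spectrum} of a centered stationary random signal $y$ is $\E|\wh y|^2$. As a multiplier, it is the covariance matrix $\E[yy^*]$.

Fix $p\in(0,1)$ and an integer $L\ge1$. The missing set is
\[
M=M_0+\{0,\dots,L-1\},
\]
where $M_0$ contains each point independently with probability $1-(1-p)^{1/L}$. Each value is thus missing with probability $p$. The case $L=1$ is the generic set of \cite{BIMN}, and $L>1$ models outages. We write $O=M^c$, $P$ for multiplication by $1_M$, and $\E_M$ for expectation conditional on $M$. We assume $N>2L$. Positive constants $c,C$ may change from line to line and never depend on $N$.

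\subsection{Logan's method without spectral concentration}

\begin{definition}\label{def:model}
A \emph{noisy time series} is a random signal
\[
f=u+y,\qquad y=A\varepsilon+n,
\]
with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The $\varepsilon(x)$ are independent of each other and of $M$. They have a fixed symmetric law with variance one and finite fourth moment.
\item $n$ is Gaussian white noise of fixed variance $\nu>0$, independent of $(M,\varepsilon,u)$.
\item $A=A_N$ is a nonrandom multiplier, and the spectrum $w=|A|^2+\nu$ of $y$ is bounded by a constant $w_+$.
\item $\|\wh u\|_1\to0$ in probability.
\end{enumerate}
\end{definition}

No regularity of $w$ is assumed. A sinusoid of any real frequency, or a trend $U(x/N)$ with $U$ of bounded variation, has $\|\wh u\|_1=O(N^{-1/2}\log N)$. A moving average on $\Z$ with summable coefficients differs from its periodization by $o(1)$ in mean square, and this difference can also be placed in $u$. So the definition includes ARMA series with symmetric innovations, trend, seasonality and arbitrarily small observation noise.

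Fix $\delta\ge0$, and let $\mathcal G$ be the set of signals $g$ which minimize
\begin{equation}\label{eq:logan}
\|\wh g\|_1+\frac1{2\delta}\|1_O(g-f)\|_2^2 .
\end{equation}
For $\delta=0$ the second term stands for the constraint $g=f$ on $O$, and this is Logan's method. For $\delta>0$ the constraint is loosened. We put $\MAE(g)=|M|^{-1}\sum_{x\in M}|f(x)-g(x)|$.

For a positive even function $k$, define
\begin{equation}\label{eq:Pi}
\Pi=I-k\,1_O\,(1_Ok1_O+\delta)^{-1}1_O,
\end{equation}
where the inverse is taken on signals supported in $O$. For $x\in M$, the number $\Pi y(x)$ is the error at $x$ of the Kolmogorov--Wiener interpolant that would be optimal if $y$ had spectrum $k+\delta$. Since the law of $M$ is translation invariant, $\E\Pi$ is a multiplier. We also need the functions
\[
\psi(t)=\int_t^\infty e^{-r^2}\,dr,\qquad \alpha(t)=e^{-t^2}-t\psi(t),\qquad \beta(t)=e^{-t^2}-2t\psi(t).
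\]

\begin{theorem}\label{thm:system}
For each $N$ there is exactly one pair of even functions $\sigma,t:\Z_N\to(0,\infty)$ with the following property. Put $\alpha=\alpha(t)$, $\beta=\beta(t)$,
\begin{equation}\label{eq:kw}
k=\frac{\sigma t\alpha}{1-\alpha},\qquad w'=\frac{\sigma^2(\beta-\alpha^2)}{(1-\alpha)^2},
\end{equation}
and define $\Pi$ by \eqref{eq:Pi}. Then
\begin{equation}\label{eq:system}
\E\Pi=1-\alpha,\qquad \E\big[\Pi(w+w')\Pi^*\big]=\beta\sigma^2+(1-2\alpha)w .
\end{equation}
The functions $\sigma,t,k,w'$ lie between positive constants depending only on $p,L,\delta,\nu,w_+$.
\end{theorem}

Our main result says that, in distribution, the error $f-g$ is $\Pi(y+y')$, where $y'$ is an independent stationary Gaussian series with spectrum $w'$.

\begin{theorem}\label{thm:main}
Let $f$ be a noisy time series, and let $\Pi,w'$ be given by Theorem \ref{thm:system}. Put $b(x)^2=(\Pi w'\Pi^*)(x,x)$, and let $\mathcal N$ be an independent standard normal variable. Let $\varphi:\R^2\to\R$ be continuous, with $|\varphi(\cdot)|\le C(1+|\cdot|)^r$ for some $r<2$. Then, in probability as $N\to\infty$,
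\[
\sup_{g\in\mathcal G}\bigg|\frac1{|M|}\sum_{x\in M}\Big(\varphi\big(\Pi y(x),\,f(x)-g(x)\big)-\E_M\,\varphi\big(\Pi y(x),\,\Pi y(x)+b(x)\mathcal N\big)\Big)\bigg|\to0 .
\]
In particular, if $\varepsilon$ is Gaussian, then uniformly over $g\in\mathcal G$,
\begin{equation}\label{eq:mae}
\MAE(g)-\sqrt{\frac2\pi}\cdot\frac1{|M|}\sum_{x\in M}\sqrt{\big(\Pi(w+w')\Pi^*\big)(x,x)}\ \to\ 0\quad\text{in probability.}
\end{equation}
\end{theorem}

\begin{remark}
The term $u$ has disappeared from the answer, so trend and seasonality cost nothing. The filter $\Pi$ and the added noise depend on $y$ only through its spectrum. Since $\Pi(x,x)=1$ for $x\in M$, we have $b(x)^2\ge\min w'\ge c$ there. The method therefore always adds a definite amount of noise to the linear interpolant that it implicitly selects.
\end{remark}

When few values are missing, the system can be solved in closed form. Define
\[
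V(0)=\frac4\pi\big(\avg w^{-1/2}\big)^{-2},\qquad V(\delta)=\frac{\avg\, w\,(1-e^{-\delta^2/w})}{\big(\avg\,(1-\alpha(\delta/\sqrt w))\big)^2}\quad(\delta>0).
\]

\begin{theorem}\label{thm:few}
Let $L=1$ and let $\varepsilon$ be Gaussian. For every $\kappa>0$,
\[
\lim_{p\to0}\ \limsup_{N\to\infty}\ \Pr\Big(\sup_{g\in\mathcal G}\big|\MAE(g)-\sqrt{2V(\delta)/\pi}\big|>\kappa\Big)=0 .
\]
Moreover, uniformly over all spectra with $\nu\le w\le w_+$,
\begin{equation}\label{eq:loosen}
V(\delta)=V(0)\Big(1-\frac{\delta^2}2\avg w^{-1}+O(\delta^3)\Big)\qquad\text{as }\delta\to0.
\end{equation}
\end{theorem}

\begin{remark}
Kolmogorov's formula for the least error variance at an isolated missing value is $(\avg w^{-1})^{-1}$. The formula for $V(0)$ has $\sqrt w$ in place of $w$, and a factor $4/\pi$, which is the relative variance of the spatial median in the plane \cite{Brown}. Both formulas are governed by the frequencies where $w$ is \emph{small}, which explains why concentration is unnecessary. Loosening turns the median into an estimator of Huber's type \cite{Huber}. By \eqref{eq:loosen}, a small amount of it helps for every spectrum.
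\end{remark}

\begin{remark}
We do not treat noiseless series or obtain a rate of convergence. The condition $r<2$ admits the mean absolute error, which is the criterion of \cite{BIMN}, but not the mean square error. The loosening in \eqref{eq:logan} is the Lagrangian form of the $L^2$ constraint in \cite{Ratio}. Our results do not cover the $L^1$ loosening used in \cite{BIMN}.
\end{remark}

\subsubsection{Connections with the theory of signal recovery}

Logan's method recovers signals with sufficiently sparse spectrum exactly \cite{DS}. The error bounds of \cite{BIMN} rest on Talagrand's theorem \cite{Tal}. They have been extended to signals with small Fourier ratio $\sum|\wh f|/(\sum|\wh f|^2)^{1/2}$ in \cite{Ratio}, and sharpened in \cite{BIK}. These are upper bounds for compressible signals. The series $y$ above has Fourier ratio of order $\sqrt N$, the largest possible.

Exact asymptotics for $L^1$ methods began with Gaussian measurements; see \cite{DT,BM}. For Fourier-type measurements we know two results close to ours. Dudeja, Sen and Lu \cite{DSL} prove universality of regularized least squares for strongly convex problems with independent, identically distributed coefficients. Chen, Zhang, Ji, Dong and Liu \cite{Chen} prove the Donoho--Tanner threshold for noiseless recovery on a uniformly random support. In both cases the frequencies are exchangeable and the answer is that of a rotation invariant model. A time series has no such symmetry: its neighboring values are correlated, and $\Pi$ retains the local geometry of the gaps. The resulting colored aliasing was studied empirically by Millard, Hess, Mailh\'e and Tanner \cite{MHMT}. We know of no earlier exact error formula for Logan's method in this setting.

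The proof constructs an approximate minimizer by an iteration, as in \cite{Bolt,BM,Chen}. The iteration is a frequency dependent form of orthogonal, or vector, message passing \cite{MP,RSF}, and \eqref{eq:system} is akin to the equations of Opper and Winther \cite{OW}. We analyze it with the idea behind Chatterjee's second order Poincar\'e inequality \cite{Chat}, together with a form of freeness over the diagonal (compare \cite{ACDGM}). An $L^4$ condition on matrix entries, which we use throughout, is also central in \cite{Chen}. Since \eqref{eq:logan} is not strongly convex, an approximate minimizer need not be close to a true one. We overcome this by a geometric argument in the plane of a single Fourier coefficient (Lemma \ref{lem:rays}).

\subsection{Two examples}

Let $w\equiv1$ and $\delta=0$. Then $k$ is constant, $\Pi=P$, and \eqref{eq:system} gives
\[
\alpha(t)=1-p,\qquad 1+w'=\frac{1+\gamma}{1-\gamma p/(1-p)},\qquad\text{where }\gamma=\frac{\beta-\alpha^2}{(1-\alpha)^2}.
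\]
For $p=1/2$ one finds $t\approx0.583$ and $w'\approx0.36$. With half of a unit white noise missing, Logan's method fills the gaps with unrelated noise of variance about $0.36$.

The experiments in \cite{BIMN} compare Logan's method with linear interpolation. At an isolated missing value the latter has error variance $V_{\rm lin}=\avg w\phi^2$, where $\phi(\omega)=1-\cos(2\pi\omega/N)$. H\"older's inequality gives $\avg\phi^{2/3}\le V_{\rm lin}^{1/3}(\avg w^{-1/2})^{2/3}$, and $\avg\phi^{2/3}\to0.9203\ldots$. Hence $V(0)\le1.64\,V_{\rm lin}$ for large $N$. In the regime of Theorem \ref{thm:few}, the MAE of Logan's method therefore never exceeds that of linear interpolation by more than $29$ percent. It can be smaller by any factor, since a tall narrow peak of $w$ away from $\omega=0$ inflates $V_{\rm lin}$ and hardly changes $V(0)$.

\section{Proofs of theorems}

\subsection{Proof of Theorem \ref{thm:system}}\label{sec:system}

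We use the unknowns $\lambda=\sigma t$ and $\tau^2=\sigma^2-w$, and write $a=1/k$ and $\wt w=w+w'$. The function $\alpha$ decreases from $1$ to $0$, and $\alpha(t)=1-\frac{\sqrt\pi}2t+O(t^4)$. So $k/\sigma$ and $w'/\sigma^2$ extend continuously to $t=0$, with values $2/\sqrt\pi$ and $4/\pi-1$.

\medskip\noindent\emph{A computation at one frequency.} For $\xi\in\C$ put
\[
\eta(\xi)=(1-\lambda/|\xi|)_+\,\xi,\qquad S(\xi)=\frac{\xi-\eta(\xi)}\lambda=\frac{\xi}{\max(|\xi|,\lambda)} .
\]
In this subsection only, let $y=\sqrt w\,Y_1$, $z=\tau Y_2$ and $\xi=y+z$, where $Y_1,Y_2$ are independent circular complex Gaussians of variance one. Since $\Pr(|\xi|>\sigma r)=e^{-r^2}$,
\[
\E|\eta(\xi)|=\sigma\psi(t),\qquad \E\,\eta(\xi)\bar\xi=\alpha\sigma^2,\qquad \E|\eta(\xi)|^2=\beta\sigma^2 .
\]
In particular $\beta>\alpha^2$. The variable $e=(\eta(\xi)-\alpha\xi)/(1-\alpha)$ has variance $w'$ and is orthogonal to $Y_1$ and $Y_2$. So $\theta=e-y$ has variance $\wt w$ and is orthogonal to $Y_2$. By direct substitution,
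\begin{equation}\label{eq:vs}
v:=\eta(\xi)-y=(1-\alpha)\theta+\alpha z,\qquad s:=S(\xi)=a\alpha(z-\theta).
\end{equation}
As $|s|\le1$, it follows that
\begin{equation}\label{eq:scalar}
a^2\wt w\le\alpha^{-2},\qquad \E\re\bar sv=a\alpha\big(\alpha\tau^2-(1-\alpha)\wt w\big).
\end{equation}

\medskip\noindent\emph{Properties of $\Pi$.} From \eqref{eq:Pi}, for any signal $\theta$ the signals $v=\Pi\theta$ and $s=a(\Pi-I)\theta$ satisfy
\begin{equation}\label{eq:relation}
s=1_Os,\qquad 1_Ov=-\delta s .
\end{equation}
The symmetric operator $G=\Pi k$ equals $(a+\delta^{-1}1_O)^{-1}$ if $\delta>0$. If $\delta=0$, it is the inverse of $PaP$ on signals supported in $M$, extended by zero. In both cases $0\le G\le k$ and $GaG\le G$. Thus $\Pi^*a\Pi\le a\Pi$. Put $\bar\Pi=\E\Pi$, a real even function. Taking traces, we get for every even $d\ge0$
\begin{equation}\label{eq:energy}
\avg a\,\E\big[(\Pi-\bar\Pi)\,d\,(\Pi-\bar\Pi)^*\big]\le\avg a\,\bar\Pi(1-\bar\Pi)\,d .
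\end{equation}

Let $\chi_\omega(x)=\chi(\omega x)$. With Hermitian inner products, completing the square gives
\begin{align*}
\langle\chi_\omega,G\chi_\omega\rangle&=\max_v\big(2\re\langle\chi_\omega,v\rangle-\langle v,av\rangle-\delta^{-1}\|1_Ov\|_2^2\big)\\
&=\min_{s=1_Os}\big(\langle\chi_\omega-s,k(\chi_\omega-s)\rangle+\delta\|s\|_2^2\big),
\end{align*}
where $v$ is supported in $M$ if $\delta=0$. Each entry of $P-pI$ in the Fourier basis has mean zero and variance at most $2Lp/N$. Test the two formulas with nonrandom multiples of $1_M\chi_\omega$ and $1_O\chi_\omega$, take expectations, and optimize the multiples. We find that $0<\bar\Pi<1$, and that $\Lambda:=(1/\E G-a)^{-1}=k\bar\Pi/(1-\bar\Pi)$ satisfies
\begin{equation}\label{eq:Lambda}
\frac{p}{2L\avg a}\le\Lambda\le\frac{2Lp\avg k+\delta}{(1-p)^2}.
\end{equation}
Since $\lambda=k(1-\alpha)/\alpha$, the system \eqref{eq:system} is equivalent to
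\begin{equation}\label{eq:system2}
\lambda=\Lambda,\qquad \tau^2=\E[Q\wt wQ^*],\qquad\text{where }Q=\alpha^{-1}(\Pi-\bar\Pi).
\end{equation}
In particular, every solution has $\tau^2\ge0$.

\medskip\noindent\emph{Existence and bounds.} Consider even functions $\lambda\in[\lambda_-,\lambda_+]$ and $\tau^2\in[0,\tau_+^2]$, where $0<\lambda_-\le1$. Send $\lambda$ to the point of $[\lambda_-,\lambda_+]$ nearest to $\Lambda$, and send $\tau^2$ to
\[
\min\big(\tau_+^2,\ \E[QdQ^*]\big),\qquad d=\frac{\alpha(1-\alpha)}{\bar\Pi(1-\bar\Pi)}\,\wt w .
\]
By Brouwer's theorem this map has a fixed point. We bound it by constants that do not depend on $\lambda_\pm$ or $\tau_+$.

By \eqref{eq:scalar} and \eqref{eq:energy}, $\avg\E\re\bar sv\le0$. Since $|\eta(\xi)|=\re\bar s(y+v)$, this gives $\avg\sigma\psi(t)\le\sqrt{w_+}$. Also $\lambda\le\max(1,\Lambda)\le C_1(1+\avg k)$ by \eqref{eq:Lambda}. Choose $t_0$ with $C_1\alpha(t_0)/(1-\alpha(t_0))\le1/2$. Where $t>t_0$ we have $k\le(1+\avg k)/2$, and where $t\le t_0$ we have $k\le C\sigma\psi(t)$. Hence $\avg k\le C$.

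It follows that $\lambda,\Lambda\le C$. As $\sigma\ge\sqrt\nu$, we get in turn $t\le C$, $\alpha\ge c$, $c\sigma\le k\le C\sigma$, $a\le C$ and $\Lambda\ge cp$. If $\lambda_-$ is small and $\lambda_+$ is large, we must have $\lambda=\Lambda$. Then $\bar\Pi=1-\alpha$, $d=\wt w$ and $\E G=\alpha\lambda$. By \eqref{eq:scalar},
\[
\alpha^2\tau^2\le\E[G\,a^2\wt w\,G]\le C(\max k)\,\E G\le C\max\sigma .
\]
So $\max\sigma^2\le w_++C\max\sigma$, and $\sigma\le C$. For large $\tau_+$ the fixed point therefore solves \eqref{eq:system2}, and it obeys the asserted bounds. Note for later use that the upper bounds on $\sigma,t,k,a$ are uniform in $p\le1/2$.

\medskip\noindent\emph{Uniqueness.} Take two solutions, indexed by $i=1,2$, and form \eqref{eq:vs} for both from the same $Y_1,Y_2$. Consider the matrices
\begin{align*}
V_i&=\Pi_i\sqrt{\wt w_i}=(1-\alpha_i+\alpha_iQ_i)\sqrt{\wt w_i},\\
S_i&=a_i(\Pi_i-I)\sqrt{\wt w_i}=a_i\alpha_i(Q_i-I)\sqrt{\wt w_i},
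\end{align*}
and write $(X,X')=N^{-1}\E\operatorname{tr}X^*X'$. By \eqref{eq:relation}, $(S_i,V_j)=-\delta(S_i,S_j)$. Two applications of Cauchy--Schwarz, using $\E Q_i=0$, \eqref{eq:system2} and \eqref{eq:vs}, give
\[
(S_i,V_j)\le\avg a_i\alpha_i\Big(\alpha_j\tau_i\tau_j-(1-\alpha_j)\sqrt{\wt w_i\wt w_j}\Big)\le\avg\E\re\bar s_iv_j,
\]
with equality throughout when $i=j$. Therefore
\[
\avg\E\re\overline{(s_1-s_2)}(v_1-v_2)\le-\delta(S_1-S_2,S_1-S_2)\le0 .
\]
With $\eta_i=y+v_i$, the integrand is $(|\eta_1|-\re\bar s_2\eta_1)+(|\eta_2|-\re\bar s_1\eta_2)$. Both terms are nonnegative, so both vanish almost surely. On the event $|\xi_1|>\lambda_1$, then, $\xi_2$ is a positive multiple of $\xi_1$ and $|\xi_2|\ge\lambda_2$. This forces $\tau_1=\tau_2$ and $\lambda_2\le\lambda_1$. By symmetry $\lambda_1=\lambda_2$. \qed

\subsection{A central limit theorem for iterations}

We use the following standard facts; see \cite{NP,BLM,OD}. Let $Z,Z'$ be independent standard Gaussian vectors and $Z^s=sZ+\sqrt{1-s^2}Z'$. For Lipschitz functions $F,F'$ and $r\ge2$,
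\begin{equation}\label{eq:gauss}
\operatorname{Cov}(F,F')=\int_0^1\E\,\nabla F(Z^s)\cdot\nabla F'(Z)\,ds,\qquad \E|F-\E F|^r\le C_r\E|\nabla F|^r .
\end{equation}
The second statement is the Poincar\'e inequality. Here and below, gradients and Lipschitz constants refer to the unnormalized Euclidean norm. For a function of independent Bernoulli variables, the variance is at most the sum of the mean square changes caused by flipping one variable (Efron--Stein). For a polynomial $F$ of bounded degree in Bernoulli variables of fixed bias, $\E|F|^4\le C(\E|F|^2)^2$ (hypercontractivity).

The space of signals splits into \emph{time blocks}, one for each $x$. It also splits into \emph{frequency blocks}, one for each pair $\pm\omega$. We use time blocks of bounded dimension for vector valued signals as well. A matrix $X$ between two split spaces has blocks $X_{ij}$, and we put
\[
[X]_r=\Big(\frac1N\sum_{i,j}|X_{ij}|^r\Big)^{1/r},
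\]
where $|\cdot|$ is the Hilbert--Schmidt norm. All matrices in this subsection have operator norm at most a nonrandom constant. Call $X$ \emph{flat} if $\E[X]_4\to0$, and \emph{negligible} if $\E[X]_2\to0$. A negligible matrix is flat, and stays negligible when multiplied by any matrix. A flat matrix stays flat when multiplied by a block diagonal matrix, and its block diagonal part is negligible.

Let $\fA$ be the class of sequences of operators obtained from $P$ and bounded nonrandom multipliers by sums, products, and limits in operator norm that are uniform in $N$ and $M$. It is closed under adjoints, and $\E X$ is a multiplier for $X\in\fA$. It contains $\Pi$ and $Q$, because the inverse of the uniformly positive operator $1_Ok1_O+\delta1_O+P$ is a uniform limit of polynomials in that operator.

\begin{lemma}\label{lem:mask}
Every $X\in\fA$ is flat as a matrix between time blocks and frequency blocks, in either order. The matrix $X-\E X$ is flat between frequency blocks.
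\end{lemma}

\begin{proof}
We may assume that $X$ is a product of copies of $P$ and multipliers. By translation invariance, the law of $|X\chi_\omega(x)|$ does not depend on $x$. Hence $\E|X\chi_\omega(x)|^2\le C$. This quantity is a polynomial of bounded degree in the indicators of $M_0$, so $\E|X\chi_\omega(x)|^4\le C$. The mixed entries of $X$ are $N^{-1/2}X\chi_\omega(x)$, so $\E[X]_4^4\le C/N$.

Flipping one indicator changes $P$ at no more than $L$ points. By telescoping, it changes $\langle\chi_\omega,X\chi_{\omega'}\rangle$ by a bounded number of terms $\pm N^{-1}\overline{X_1\chi_\omega(x)}\,X_2\chi_{\omega'}(x)$. Here $X_1,X_2$ are shorter products, one of them evaluated after the flip. The flip changes the law by a bounded density, so each term has mean square $O(N^{-2})$. By Efron--Stein the entry has variance $O(N^{-1})$, and by hypercontractivity its fourth central moment is $O(N^{-2})$. So $\E[X-\E X]_4^4\le C/N$.
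\end{proof}

From now on $Z$ is a standard Gaussian vector independent of $M$.

\begin{lemma}\label{lem:products}
Let $Q_1,\dots,Q_m$ be flat matrices depending only on $M$. Let $D_0,\dots,D_m$ be block diagonal matrices which, given $M$, are uniformly Lipschitz functions of $Z$ in the Hilbert--Schmidt norm. Suppose that $\E_MD_j$ is negligible for $1\le j<m$. Then $W_m=Q_1D_1Q_2\cdots D_{m-1}Q_m$ is flat. If $\E_MD_0$ is negligible as well, then $\E_M[D_0W_mD_m]$ is negligible.
\end{lemma}

\begin{proof}
We may assume that the negligible means are zero. Expand the blocks of each $D_j$ in matrix units and absorb these units in a neighboring $Q$. This reduces us to the case where the $i$th block of $D_j$ is a scalar $d_j(i)$. The map $Z\mapsto(d_j(i))_i$ has bounded Jacobian.

The first assertion is trivial for $m=1$. Suppose that it holds for products with at most $m$ flat factors. Write $W_mD_m=W_lD_lB_l$ for $1\le l\le m$. By \eqref{eq:gauss},
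\[
\E_M[D_0W_mD_m]=\sum_{l=1}^m\int_0^1\E_M\big[(H_l\circ W_l)B_l\big]\,ds,\qquad H_l(i,j)=\nabla d_0(i)(Z^s)\cdot\nabla d_l(j)(Z),
\]
where $\circ$ is the entrywise product. The matrix $H_l$ has bounded operator norm, so $[H_l\circ W_l]_2\le[H_l]_4[W_l]_4\le C[W_l]_4$. This proves the second assertion for $m$.

It follows that $\E_MW_{m+1}=Q_1\E_M[D_1Q_2\cdots Q_{m+1}]$ is negligible. Now write $W_{m+1}=W_lD_lB_l'$. Then
\[
|\nabla(W_{m+1})_{ij}|^2\le C\sum_{l\le m}\sum_h|(W_l)_{ih}|^2\,|(B'_l)_{hj}|^2 .
\]
The array $|(B_l')_{hj}|^2$ has bounded row and column sums. Schur's test and the Poincar\'e inequality give $\E[W_{m+1}-\E_MW_{m+1}]_4^4\le C\sum_{l\le m}\E[W_l]_4^4\to0$. So $W_{m+1}$ is flat.
\end{proof}

\begin{definition}
Let $Z=(Z_x)_{x\in\Z_N}$, where each $Z_x$ has a fixed dimension. A \emph{source} is a signal $x\mapsto\Theta(Z_x)$, where $\Theta$ is odd and has bounded continuous first and second derivatives.

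A \emph{term} built on signals $\xi^1,\dots,\xi^j$ is a signal $\zeta$ with $\wh\zeta(\omega)=\Psi_\omega(\wh\xi^1(\omega),\dots,\wh\xi^j(\omega))$. Here the $\Psi_\omega:\C^j\to\C$ are nonrandom and uniformly Lipschitz, commute with multiplication by unit complex numbers, and satisfy $\Psi_{-\omega}(\bar\xi)=\overline{\Psi_\omega(\xi)}$. The term is \emph{smooth} if the $\Psi_\omega$ have uniformly bounded continuous second derivatives. It is \emph{balanced} if it is smooth and each $\E[\partial\zeta/\partial\xi^i]$ is negligible.

A \emph{field} of depth $0$ is a finite sum of signals $X\zeta$, with $X\in\fA$ and $\zeta$ a source. A field of depth $d+1$ is a finite sum of fields of depth $0$ and signals $X\zeta$, where $X\in\fA$, $\E X=0$, and $\zeta$ is a balanced term built on fields of depth $d$.
\end{definition}

Fields, and terms built on them, are jointly stationary with $M$. They are odd and Lipschitz in $Z$, so their conditional means vanish and their coordinates have bounded moments of all orders. The derivative $\partial\zeta/\partial\xi^i$ is block diagonal in frequency, and its mean is a multiplier. We compare laws in the bounded Lipschitz metric.

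\begin{proposition}\label{prop:clt}
All terms below are built on fields.
\begin{enumerate}[label=(\alph*)]
\item If each of $\zeta,\zeta'$ is a source or a balanced term, then $\E_M[\zeta\zeta'^*]-\E[\zeta\zeta'^*]$ is negligible. If one is a source and the other is a balanced term, then $\E_M[\zeta\zeta'^*]$ is negligible.
\item Let $\xi^1,\dots,\xi^j$ be fields. On average over $\omega$ and $M$, the law of $(\wh\xi^i(\omega))_{i\le j}$ given $M$ is within $o(1)$ of the centered Gaussian law with the unconditional covariance of this vector.
\item Let $\xi$ be a field of depth $0$, $\zeta$ a balanced term, and $X\in\fA$. On average over $x$ and $M$, the law of $(\xi(x),X\zeta(x))$ given $M$ is within $o(1)$ of that of $(\xi(x),b\mathcal N)$. Here $b^2=(X\,\E[\zeta\zeta^*]X^*)(x,x)$ and $\mathcal N$ is independent.
\end{enumerate}
\end{proposition}

For $2\omega\ne0$, the Gaussian law in (b) is circular, by stationarity.

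\begin{proof}
Assume (b) at depth $d$, for every dimension of $Z_x$. We prove (a) for terms built at depth $d$, and then (b) at depth $d+1$. The same argument with sources alone gives (b) at depth $0$.

Let $R$ be block diagonal in frequency, each block being a bounded Lipschitz function of the coefficients of fields of depth $d$ at that frequency. By the hypothesis, $\E_MR-\E R$ is negligible. In particular, the derivatives of balanced terms have negligible conditional means. By the chain rule, the Jacobian in $Z$ of a source or balanced term is a finite sum of products
\begin{equation}\label{eq:chain}
UE,\qquad U=D_0Q_1D_1\cdots D_{m-1}Q_m .
\end{equation}
Here $E$ is the Jacobian of a source, and the $D_j$ are derivatives of balanced terms. The matrices $Q_1,\dots,Q_{m-1}\in\fA$ have mean zero and act between frequency blocks, while $Q_m\in\fA$ acts from time blocks to frequency blocks. All the $Q_j$ are flat by Lemma \ref{lem:mask}. For a source, $m=0$ and $U=I$. For a balanced term, $m\ge1$.

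\emph{Proof of (a).} Apply \eqref{eq:gauss}. For fixed $s$, the fields computed from $Z^s$ and from $Z$ are all fields for the input $(Z,Z')$. By dominated convergence it is enough to consider $\E_M[URU'^*]$, where $U,U'$ have $m,m'$ flat factors and $R=E(Z^s)E'(Z)^*$. Note that $R$ is block diagonal in time and $\E_MR$ is a constant multiple of $I$.

We show that such an expression is nonrandom up to a negligible error. We induct on $\min(m,m')$, and also allow the frequency diagonal matrices $R$ described above, when their mean is a multiplier. If $m=m'=0$, there is nothing to prove. If exactly one of $m,m'$ is zero, the expression is negligible by Lemma \ref{lem:products}; this also gives the second claim of (a). Suppose both are positive. The contribution of $R-\E R$ is negligible by Lemma \ref{lem:products}. The operator $Q_m(\E R)Q'^*_{m'}\in\fA$ is the sum of its mean $c$ and a matrix that is flat between frequency blocks. The flat part contributes a negligible matrix, by the same lemma. What remains has the original form, with $m-1,m'-1$ flat factors and middle factor $D_{m-1}cD'^*_{m'-1}$. The mean of that factor is a multiplier, by stationarity. This completes the induction.

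\emph{Proof of (b).} By (a), the conditional cross-covariance matrix of two fields of depth $d+1$ is an element of $\fA$, up to a negligible error. By Lemma \ref{lem:mask}, its diagonal frequency blocks are within $o(1)$ of their means on average. It remains to prove asymptotic normality given $M$.

Let $Y$ be a fixed real linear combination of the coordinates of the fields in block $i$. By the chain rule, $\nabla^2Y$ is a finite sum of matrices $J^*HJ$, one for each occurrence of a source or term in the construction. The matrix $J$ is a bounded Jacobian. The matrix $H$ is block diagonal with $|H_{ll}|\le C|W_{il}|$, where $W=Q_1D_1\cdots Q_m$ is flat by Lemma \ref{lem:products}. Since $\max_l|W_{il}|^4\le\sum_l|W_{il}|^4$, on average over $i$ and $M$ we have
\begin{equation}\label{eq:hess}
\E_M\|\nabla^2Y\|_{\rm op}^2\to0 .
\end{equation}
Let $F$ be another real Lipschitz function of $Z$; for (b) take $F=0$. Put $\phi(r)=\E_Me^{i(rY+F)}$, where now $i=\sqrt{-1}$. By \eqref{eq:gauss},
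\[
\phi'(r)=-\int_0^1\E_M\Big[\nabla Y(Z^s)\cdot(r\nabla Y+\nabla F)(Z)\;e^{i(rY+F)}\Big]\,ds .
\]
Suppose also that $\E_M|\nabla^2F(Z)\nabla Y(Z^s)|^2\to0$ on average. By \eqref{eq:hess} and the Poincar\'e inequality, the scalar product in the integrand then has conditional variance $o(1)$. Replacing it by its conditional mean gives $\phi'(r)=-(r\E_MY^2+\E_MYF)\phi(r)+o(1)$. Hence, on average,
\begin{equation}\label{eq:char}
\E_Me^{i(Y+F)}=e^{-\E_MY^2/2-\E_MYF}\,\E_Me^{iF}+o(1).
\end{equation}
The laws have bounded second moments, so comparison of characteristic functions proves (b).

\emph{Proof of (c).} Let $Y$ and $F$ be fixed multiples of $X\zeta(x)$ and $\xi(x)$. Since $X$ is flat from frequency to time, \eqref{eq:hess} holds again. The Jacobian of $X\zeta$ is flat, by \eqref{eq:chain} and Lemma \ref{lem:products}. The Hessian of $F$ is block diagonal in time and has bounded Hilbert--Schmidt norm. Thus $|\nabla^2F(Z)\nabla Y(Z^s)|\le C\max_{x'}|\nabla_{Z_{x'}}Y(Z^s)|$, which tends to zero in mean square on average. So \eqref{eq:char} applies. By (a), $\E_MYF\to0$ and the variance of $Y$ is as claimed, on average.
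\end{proof}

\subsection{Construction of an approximate minimizer}

Take the solution from Theorem \ref{thm:system}. We apply $\eta$ and $S$ to signals one frequency at a time, with threshold $\lambda(\omega)$. In this subsection $\varepsilon$ and $n$ are sources depending on different coordinates of $Z_x$, and $\E\varepsilon(x)^2=1$. The constants $C$ depend on $\varepsilon$ only through a bound for its fourth moment, and they do not depend on $\kappa$.

\begin{proposition}\label{prop:approx}
For every $\kappa\in(0,1)$ there are signals $z,v^\circ,s^\circ$, depending on $M$, $Z$ and further independent Gaussian variables, with the following properties. Put $\xi=y+z$, $g^\flat=\eta(\xi)$ and $s^\flat=S(\xi)$. All inequalities refer to the upper limit as $N\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item The pair $(v^\circ,s^\circ)$ satisfies \eqref{eq:relation}.
\item $\wh z(\omega)$ does not change when $\wh n(\pm\omega)$ is changed and all other variables are held fixed.
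\item $\E\|g^\flat-y-v^\circ\|_2^2+\E\|s^\flat-s^\circ\|_2^2\le C\kappa^2$ and $\E\|z\|_2^2\le C$.
\item $\E\|r\|_3^3\le C$ if $r=s^\circ$, or if $r$ is a term built on $n,\xi$ with $1$-Lipschitz functions $\Psi_\omega$.
\item For $1$-Lipschitz $\varphi$, we have $\E\big|\avg1_M\big(\varphi(\Pi y,-v^\circ)-\E_M\varphi(\Pi y,\Pi y+b\mathcal N)\big)\big|\le C\kappa$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The iteration.} Let $\wt\eta$ be the convolution of $\eta$ with a smooth radial probability density supported in a small disc. Let $\xi^0$ be $\sigma$ times an independent unit Gaussian white noise, and set
\[
e^j=\frac{\wt\eta(\xi^j)-\alpha_j\xi^j}{1-\alpha},\qquad \xi^{j+1}=y+Q(e^j-y).
\]
The multipliers $\alpha_j$ are defined together with real covariance matrices $(K_{ij}(\omega))_{i,j}$. We put $K_{00}=\sigma^2$, $K_{0j}=0$ for $j\ge1$, and
\begin{equation}\label{eq:recursion}
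K_{i+1,j+1}=w+\E\big[Q(w+c_{ij})Q^*\big].
\end{equation}
Here $c_{ij}(\omega)=\E\,e^i\overline{e^j}$ and $\alpha_j(\omega)=\E\,\wt\eta(\xi^j)\overline{\xi^j}/K_{jj}$ are computed for circular Gaussian scalars $(\xi^j)$ with covariance $K(\omega)$. They are real by symmetry under conjugation. By Gaussian integration by parts, $\alpha_j$ is the mean derivative of $\wt\eta$ in this scalar model.

Proposition \ref{prop:clt} now shows by induction that each $\xi^j$ is a field, each $e^j$ is balanced, and the cross-spectra of the $\xi^j$ and of the $e^j$ are within $o(1)$ of $K_{ij}$ and $c_{ij}$ in $\|\cdot\|_2$. Indeed, part (b) gives the statements about the $e^j$ from those about the $\xi^j$. Part (a), applied to $\xi^{j+1}=(I-Q)y+Qe^j$, then gives \eqref{eq:recursion} and $K_{0,j+1}=0$.

\emph{Contraction.} Consider first the scalar recursion with $\wt\eta=\eta$. By \eqref{eq:system2}, it has $K_{jj}=\sigma^2$, $\alpha_j=\alpha$ and $c_{jj}=w'$ for all $j$. Put $\Delta_j=\E|\xi^{j+1}-\xi^j|^2$ and $d_j=\E|e^{j+1}-e^j|^2$ in the scalar model, so that $\Delta_{j+1}=\E[Qd_jQ^*]$. Expand $\eta(\xi)-\alpha\xi$ in Hermite polynomials and use $1-\rho^l\le l(1-\rho)$ for $|\rho|\le1$. This gives
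\[
(1-\alpha)^2d_j\le\Delta_j\cdot\tfrac12\E\operatorname{tr}(D\eta-\alpha I)^2,
\]
where $D\eta$ is the $2\times2$ Jacobian and $\E D\eta=\alpha I$. This Jacobian is symmetric. It vanishes for $|\xi|<\lambda$, and has eigenvalues $1$ and $1-\lambda/|\xi|$ for $|\xi|>\lambda$. Since $c\le t\le C$, the second eigenvalue lies in $[1/3,2/3]$ with probability at least $c$. So the last factor is at most $(1-c)\alpha(1-\alpha)$. By \eqref{eq:energy},
\[
\avg a\alpha^2\Delta_{j+1}\le\avg a\alpha(1-\alpha)d_j\le(1-c)\avg a\alpha^2\Delta_j .
\]
Choose $T\ge1$, independent of $N$, with $\avg\Delta_T\le\kappa^2$.

As the disc shrinks, any fixed number of steps of the scalar recursion converge to those with $\wt\eta=\eta$, uniformly in $N$ and $\omega$. This is because $K_{jj}\ge\nu$ and $d\mapsto\E[QdQ^*]$ is bounded in the supremum norm. We can therefore fix the disc so that $K_{jj}\le C$ for $j\le T+1$, and
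\[
|\wt\eta-\eta|\le\kappa,\quad|\alpha_T-\alpha|\le\kappa,\quad|c_{TT}-w'|\le\kappa^2,\quad\limsup_N\E\|\xi^{T+1}-\xi^T\|_2^2\le2\kappa^2 .
\]

\emph{All properties except (ii).} Put $\theta=e^T-y$, $v^\circ=\Pi\theta$, $s^\circ=a(\Pi-I)\theta$, and for the moment $z=\xi^T-y$. Then (i) holds. With $z'=Q\theta=\xi^{T+1}-y$ we have
\[
v^\circ=(1-\alpha)\theta+\alpha z',\qquad s^\circ=a\alpha(z'-\theta).
\]
Comparison with the algebraic identities \eqref{eq:vs} proves (iii).

Next, $-v^\circ=\Pi y-\Pi e^T$. Proposition \ref{prop:clt}(c) shows that the conditional mean of $\avg1_M\varphi(\Pi y,-v^\circ)$ is within $C\kappa+o(1)$ of the expression in (v). Its conditional variance is $O(1/N)$ by the Poincar\'e inequality. This proves (v).

We prove (iv) with fourth moments. Subtracting mean derivatives, we can write a smooth term built on $n,\xi^T$ as a balanced term plus $c_1n+c_2\xi^T$, with multipliers $|c_i|\le1$. Also $\xi^T=(I-Q)y+Qe^{T-1}$. So both this term and $s^\circ$ are sums of a bounded number of signals $X\zeta$, where $X\in\fA$ has norm at most $C$. Each $\zeta$ is $\varepsilon$, $n$, or a balanced term with spectrum at most $C+o(1)$, the error being measured in $\|\cdot\|_2$. In the first two cases, $\E|X\zeta(x)|^4\le C$ by independence. In the third, $\limsup\E\|X\zeta\|_4^4\le C$ by Proposition \ref{prop:clt}(c), since the eighth moments are bounded for fixed $T$. A term that is not smooth can be mollified. The difference is arbitrarily small in $L^2$ and stays bounded in $L^8$, so the same estimate follows.

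\emph{Property (ii).} Partition the frequency blocks into classes $\Omega_1,\dots,\Omega_J$. Let $z^{(l)}$ be computed like $z$, but with $\wh n$ replaced on $\Omega_l$ by an independent copy. Define $\wt z$ to have the Fourier coefficients of $z^{(l)}$ on $\Omega_l$. Then $\wt z$ satisfies (ii).

Let $B=\partial z/\partial n$, in frequency blocks. Since $z=Q(e^{T-1}-y)$, the matrix $B$ is a sum of $-Q$ and products $QD\cdots QD(I-Q)$, where the $D$'s are derivatives of balanced terms. It is flat by Lemma \ref{lem:products}, so its block diagonal part is negligible. The Poincar\'e inequality in the variables of each class gives
\[
\E\|\wt z-z\|_2^2\le\frac CN\sum_l\sum_{i,j\in\Omega_l}\E|B_{ij}|^2 .
\]
Averaging over uniformly random partitions, we find a nonrandom one for which the right side is at most $C'/J+o(1)$. Here $C'$ may depend on the choices made so far, but not on $J$.

Replacing $z$ by $\wt z$ thus changes a term in (iv) by $C'J^{-1/2}+o(1)$ in $L^2$, with norms taken over both $x$ and the probability space. The change is odd and $C'\sqrt J$-Lipschitz in the Gaussian variables, so its $L^8$ norm is at most $C'\sqrt J$. By interpolation its $L^3$ norm is at most $C'J^{-5/18}J^{4/18}+o(1)$. For large $J$, (iii) and (iv) are preserved, while (i) and (v) do not involve $z$.
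\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We need two more lemmas. The first is a routine application of Maurey's empirical method \cite{Pisier}, in the spirit of \cite{RV}. It is proved in the Appendix.

\begin{lemma}\label{lem:maurey}
For each $1\le r<2$ there is a constant $C$ such that, with probability $1-o(1)$ over $M$, every signal $v$ satisfies
\[
\|v\|_r\le C\big(\|\wh v\|_1+\|1_Ov\|_2\big).
\]
\end{lemma}

The second lemma replaces strong convexity. In the application, $X$ is one Fourier coefficient of a minimizer, viewed as a function of the noise at that frequency.

\begin{lemma}\label{lem:rays}
Let $0<6\ell\le\lambda\le R$. Let $X:\C\to\C$ be a Borel function, and write $e=X/|X|$ where $X\ne0$. Suppose that whenever $X(\xi)$ and $X(\xi')$ are nonzero,
\begin{gather}
X(\xi-re(\xi))=X(\xi)-re(\xi)\qquad(0\le r<|X(\xi)|),\label{eq:ray}\\
(|X(\xi)|+|X(\xi')|)\,|e(\xi)-e(\xi')|\le2|\xi-\xi'| .\label{eq:mono}
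\end{gather}
Put $\Gamma=|X|-\re(\bar SX)\ge0$. Then, with respect to area,
\[
\int_{|\xi|\le R}\big(|X|-|\eta|-4\ell\big)_+\le C(R,\ell)\int_{|\xi|\le R}\Gamma .
\]
\end{lemma}

\begin{proof}
Put $c_0=\ell^2/(8R^2)$. The set where $\Gamma\ge c_0|X|$ contributes at most $c_0^{-1}\int\Gamma$. The rest of the support of the integrand is the union, over $0\le j\le R/\ell$, of the sets
\[
B_j=\big\{|\xi|\le R:\ j\ell\le|\eta|<(j+1)\ell,\ \ |X|>|\eta|+4\ell,\ \ \Gamma<c_0|X|\big\}.
\]
Fix $j$, put $r=(j+3)\ell\le2R$, and let $T\xi=\xi-re(\xi)$ on $B_j$. By \eqref{eq:ray}, $e(T\xi)=e(\xi)$ and $|X(T\xi)|=|X(\xi)|-r>\ell$.

On $B_j$ we have $\re\bar Se>1-c_0$. Hence $|\xi|>\lambda/2\ge3\ell$ and $r\,\big|e-\xi/|\xi|\big|\le r\sqrt{2c_0}\le\ell$. Since $|\eta|=(|\xi|-\lambda)_+$, we also have $0\le|\xi|-r\le\lambda-2\ell$. Therefore $|T\xi|\le\lambda-\ell$, and
\[
\Gamma(T\xi)\ge\frac\ell\lambda|X(T\xi)|\ge\frac{\ell^2}{R(r+\ell)}|X(\xi)| .
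\]
By \eqref{eq:mono} at the image points, $|e(\xi)-e(\xi')|\le|T\xi-T\xi'|/\ell$. So $|\xi-\xi'|\le(1+r/\ell)|T\xi-T\xi'|$. Thus $T$ is injective and its inverse increases area by a factor of at most $(1+r/\ell)^2$. It follows that $\int_{B_j}|X|\le C(R,\ell)\int_{|\xi|\le\lambda}\Gamma$. Summing over $j$ finishes the proof.
\end{proof}

We now prove the theorem, first for $1$-Lipschitz $\varphi$.

\medskip\noindent\emph{Step 1: Reductions.} Replacing $u$ by zero on an event of vanishing probability that is independent of $n$, we may assume that $\|\wh u\|_1$ is at most a nonrandom $o(1)$. Fix $\kappa\in(0,1)$. On an enlarged probability space, the quantile coupling writes $\varepsilon(x)$ as an odd function of a standard Gaussian. Approximate this function within $\kappa$ in $L^4$ by a source $\varepsilon'$ of variance one. Replace $\varepsilon$ by $\varepsilon'$ and move $A(\varepsilon-\varepsilon')$ into $u$.

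This leaves $f$ and $\mathcal G$ unchanged, and $n$ remains independent of $(M,\varepsilon',u)$. It changes $\Pi y$ by $O(\kappa)$ in root mean square, so the two averages in the theorem change by $O(\kappa)$. We now have $\limsup\E\|\wh u\|_1^2\le C\kappa^2$. Take the signals of Proposition \ref{prop:approx}.

Let $q(v)=\|1_Ov\|_2^2/(2\delta)$. If $\delta=0$, let $q=0$ on signals supported in $M$ and $q=\infty$ otherwise. The differences $g-f$ with $g\in\mathcal G$ form the compact convex set $\mathcal V(f)$ of minimizers of
\[
\mathcal F_f(v)=\|\wh f+\wh v\|_1+q(v).
\]
Comparison with $v=0$ and Lemma \ref{lem:maurey} show that for each $r<2$, with probability $1-o(1)$ over $M$,
\begin{equation}\label{eq:apriori}
\sup_{v\in\mathcal V(f)}\|v\|_r\le C_r(1+\|\wh f\|_1).
\end{equation}
Let $\mathcal E$ be the event of Lemma \ref{lem:maurey} for $r=5/3$, and write $\E'[\,\cdot\,]=\limsup_N\E[1_{\mathcal E}\,\cdot\,]$.

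Put $\Phi(v)=\avg\sqrt{1+v^2}$. Let $v^+$ and $v^-$ be the lexicographically first maximizer and minimizer of $\Phi$ on $\mathcal V(f)$. These are Borel functions of $(M,f)$. In Steps 2--4, $v$ is either of them and $g=f+v$.

Suppose that $r$ is a signal with $\E'\|r\|_3^3\le C$ and $\E'\|r\|_2^2\le\rho^2$. Interpolation bounds its $L^{5/2}$ norm by $C\rho^{2/5}$. So H\"older's inequality and \eqref{eq:apriori} give
\begin{equation}\label{eq:pair}
\E'|\langle r,v\rangle|\le C\rho^{2/5}.
\end{equation}

\medskip\noindent\emph{Step 2: The duality gap is small.} Put $g^\circ=f+v^\circ$, and
\[
\Gamma=|\wh g|-\re\big(\overline{\wh{s^\flat}}\,\wh g\big)\ge0 .
\]
By \eqref{eq:relation}, $q(v)=q(v^\circ)-\langle s^\circ,v-v^\circ\rangle+q(v-v^\circ)$. So $\mathcal F_f(v)\le\mathcal F_f(v^\circ)$ can be rewritten as
\[
\avg\Gamma+q(v-v^\circ)\le\big(\|\wh{g^\circ}\|_1-\langle s^\flat,g^\circ\rangle\big)+\langle s^\circ-s^\flat,v-v^\circ\rangle .
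\]
We have $|\wh{s^\flat}|\le1$ and $\langle s^\flat,g^\flat\rangle=\|\wh{g^\flat}\|_1$. Hence the first bracket is at most $2\|\wh{g^\circ}-\wh{g^\flat}\|_1$, whose mean is $O(\kappa)$. Using Proposition \ref{prop:approx}(iii),(iv) and \eqref{eq:pair} for the last term, we obtain
\begin{equation}\label{eq:gap}
\E'\big[\avg\Gamma+q(v-v^\circ)\big]\le C\kappa^{2/5}.
\end{equation}
In the other direction,
\[
\|\wh g\|_1\ge\langle s^\flat,g\rangle=\langle s^\flat,g^\circ\rangle+\langle s^\flat-s^\circ,v-v^\circ\rangle+\langle s^\circ,v-v^\circ\rangle .
\]
The last term has modulus at most $\|s^\circ\|_2\sqrt{2\delta\,q(v-v^\circ)}$. Therefore
\begin{equation}\label{eq:lower}
\E'\big(\|\wh{g^\flat}\|_1-\|\wh g\|_1\big)_+\le C\kappa^{1/5}.
\end{equation}

\medskip\noindent\emph{Step 3: One frequency at a time.} Fix $\omega$ with $2\omega\ne0$. Condition on $M$, $u$ and all Gaussian variables except $\wh n(\pm\omega)$. By Proposition \ref{prop:approx}(ii), $\wh\xi(\omega)$ is then a circular Gaussian of variance $\nu$ with fixed center $\wh\xi(\omega)-\wh n(\omega)$. Write $\wh g(\omega)=X(\wh\xi(\omega))$. Note that $\wh f(\omega)-\wh\xi(\omega)$ is fixed. We check the hypotheses of Lemma \ref{lem:rays}.

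Let $f'$ be obtained by subtracting $re$ from $\wh f(\omega)$ and its conjugate from $\wh f(-\omega)$, where $0\le r<|X|$. Then $\mathcal F_f\le\mathcal F_{f'}+2r/N$ everywhere, with equality at $v$. Hence $v\in\mathcal V(f')\subset\mathcal V(f)$. Our selection rule therefore chooses the same $v$ for $f'$, which proves \eqref{eq:ray}.

By convex duality, each minimizer has a signal $s$ satisfying \eqref{eq:relation}, such that $\wh s$ is a subgradient of $|\cdot|$ at $\wh g$ at every frequency. Take two values $\xi,\xi'$ of the variable, with corresponding pairs $(v,s)$ and $(v',s')$. By \eqref{eq:relation}, $\langle s-s',v-v'\rangle\le0$. At frequencies other than $\pm\omega$, the signals $v-v'$ and $g-g'$ have the same coefficients. These frequencies contribute nonnegative amounts, by monotonicity of subgradients. So the contribution of $\omega$ is nonpositive. If $X=X(\xi)$ and $X'=X(\xi')$ are nonzero, this says that
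\[
\tfrac12(|X|+|X'|)|e-e'|^2=\re\overline{(e-e')}(X-X')\le\re\overline{(e-e')}(\xi-\xi'),
\]
which gives \eqref{eq:mono}.

Fix $R\ge\max(1,\max\lambda)$ and $\ell\le\min\lambda/6$, both independent of $N$. Put
\[
\varrho=\min\big(1,(|\wh\xi|+|\wh n|)/R\big).
\]
Where $\varrho<1$, both $\wh\xi(\omega)$ and its center lie in the disc of radius $R$. When the center lies in that disc, the conditional density of $\wh\xi(\omega)$ on the disc is bounded above and below by positive constants depending on $R$ and $\nu$. Lemma \ref{lem:rays} thus gives
\begin{equation}\label{eq:local}
\E\Big[1_{\mathcal E}1_{\{\varrho(\omega)<1\}}\big(|\wh g(\omega)|-|\wh{g^\flat}(\omega)|-4\ell\big)_+\Big]\le C(R,\ell)\,\E[1_{\mathcal E}\Gamma(\omega)] .
\end{equation}

\medskip\noindent\emph{Step 4: The remaining frequencies.} Define a term $r$ by $\wh r=\varrho\,\wh{s^\flat}$. Its Lipschitz constant is at most $C$, and $\E'\|r\|_2^2\le C/R^2$. Since $\avg\varrho|\wh g|\le\avg\Gamma+\langle r,u+y+v\rangle$, Proposition \ref{prop:approx}(iv), \eqref{eq:pair} and \eqref{eq:gap} give
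\[
\E'\avg\varrho|\wh g|\le C\kappa^{2/5}+CR^{-2/5}.
\]
The at most two frequencies with $2\omega=0$ contribute at most $\|\wh u\|_1+2N^{-1/2}\|y+v\|_1$ to $\avg|\wh g|$. Combining these bounds with \eqref{eq:local} and \eqref{eq:gap},
\[
\E'\avg\big(|\wh g|-|\wh{g^\flat}|\big)_+\le4\ell+CR^{-2/5}+C(R,\ell)\kappa^{2/5}.
\]
Let $\kappa\to0$, and then $\ell\to0$ and $R\to\infty$. Together with \eqref{eq:lower}, this shows that $\E'\avg\big||\wh g|-|\wh{g^\flat}|\big|\to0$ as $\kappa\to0$.

Since $\wh{g^\flat}=|\wh{g^\flat}|\,\wh{s^\flat}$ and $\big|\wh g-|\wh g|\wh{s^\flat}\big|^2\le2|\wh g|\Gamma$, we have
\[
|\wh g-\wh{g^\flat}|\le\sqrt{2|\wh g|\Gamma}+\big||\wh g|-|\wh{g^\flat}|\big| .
\]
So $\E'\|\wh v-\wh{v^\circ}\|_1\to0$ as $\kappa\to0$. By \eqref{eq:gap} the same holds for $\|1_O(v-v^\circ)\|_2$. Lemma \ref{lem:maurey} now gives
\begin{equation}\label{eq:close}
\lim_{\kappa\to0}\E'\|v^\pm-v^\circ\|_1=0 .
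\end{equation}

\medskip\noindent\emph{Step 5: All minimizers.} The signals $v^\pm$ do not depend on $\kappa$, and $\Phi$ is Lipschitz for $\|\cdot\|_1$. So \eqref{eq:close} implies that $\Phi(v^+)-\Phi(v^-)\to0$ in probability. For any $v\in\mathcal V(f)$, the midpoint of $v$ and $v^+$ lies in $\mathcal V(f)$, whence
\[
\Phi(v)+\Phi(v^+)-2\Phi\Big(\frac{v+v^+}2\Big)\le2\big(\Phi(v^+)-\Phi(v^-)\big).
\]
The function $\sqrt{1+v^2}$ is uniformly convex on bounded intervals, and \eqref{eq:apriori} controls the large values. It follows that $\sup_{v\in\mathcal V(f)}\|v-v^+\|_1\to0$ in probability.

Now $f-g=-v$ and $|M|/N\to p$. Thus \eqref{eq:close} and Proposition \ref{prop:approx}(v) prove the theorem for Lipschitz $\varphi$. For general $\varphi$, choose $r'\in(\max(r,1),2)$. We can approximate $\varphi$ by Lipschitz functions with error at most an arbitrarily small multiple of $(1+|\cdot|)^{r'}$. This error is controlled by \eqref{eq:apriori} and the bounded second moments of $\Pi y(x)$ and $b(x)\mathcal N$. Finally, if $\varepsilon$ is Gaussian, then $\Pi y(x)+b(x)\mathcal N$ is Gaussian given $M$, with variance $(\Pi\wt w\Pi^*)(x,x)$. This gives \eqref{eq:mae}. \qed

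\subsection{Proof of Theorem \ref{thm:few}}

Let $p\le1/2$. As noted in Subsection \ref{sec:system}, $\sigma,t,k,a$ are bounded uniformly in $p$. If $\delta>0$, then $G\ge(a+\delta^{-1})^{-1}$, so $\Lambda\ge\delta$. In all cases, \eqref{eq:Lambda} gives $\lambda=\delta+O(p)$. The operator $\Pi$ differs from the nonrandom multiplier $\delta/(k+\delta)$ by an operator of bounded norm and rank at most $|M|$. So \eqref{eq:system2} gives $\avg\tau^2=O(p)$. Thus $(\sigma,\lambda)\to(\sqrt w,\delta)$ in $\|\cdot\|_2$ as $p\to0$, uniformly in $N$.

Put $m=1/(k+\delta)$. Block inversion in \eqref{eq:Pi} shows that $P\Pi=(PmP)^{-1}Pm$, the inverse being taken on $M$. The matrix $PmP$ has constant diagonal $\avg m$ on $M$. The squared Hilbert--Schmidt norm of its off-diagonal part has mean $O(p^2N)$. Hence the rows of $\Pi$ indexed by $M$ differ from those of $m/\avg m$ by $O(\sqrt p)$ in root mean square. The average over $M$ in \eqref{eq:mae} is therefore within $O(\sqrt p)$, in probability, of
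\[
\frac{(\avg m^2\wt w)^{1/2}}{\avg m}.
\]
The functions $m$ and $\wt w$ are uniformly continuous in $(w,\sigma,\lambda)$ on the relevant range, so we may evaluate them at $\sigma=\sqrt w$, $\lambda=\delta$. For $\delta=0$ this gives $m=\frac{\sqrt\pi}2w^{-1/2}$ and $\wt w=4w/\pi$. For $\delta>0$ it gives, with $t=\delta/\sqrt w$,
\[
m=\frac{1-\alpha}\delta,\qquad m^2\wt w=\frac{(1-2\alpha+\beta)w}{\delta^2}=\frac{(1-e^{-t^2})w}{\delta^2}.
\]
In both cases the displayed ratio is $\sqrt{V(\delta)}$, and the first assertion follows from \eqref{eq:mae}. The expansion \eqref{eq:loosen} follows from $1-e^{-t^2}=t^2-t^4/2+O(t^6)$ and $1-\alpha(t)=\frac{\sqrt\pi}2t+O(t^4)$. \qed

\section{Appendix: Proof of Lemma \ref{lem:maurey}}

Since $\|\wh{Pv}\|_1\le\|\wh v\|_1+\|1_Ov\|_2$, it is enough to treat $v$ supported in $M$, with $\|\wh v\|_1=1$. Then $|v|\le\sqrt N$. Splitting $\wh v$ into real and imaginary parts, we see that $v$ is the mean of a random function taking its values in the set consisting of $0$ and the $4N$ functions $\sqrt{2N}\,i^j\chi_\omega$.

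Fix $r<r_1<r_2<2$ and a large constant $\ell_0$. Let $\ell$ be a power of two with $\ell_0\le\ell\le\sqrt N$. Let $v'$ be the average of $K=\lceil N\ell^{-r_2}\rceil$ independent copies of the random function. By Hoeffding's inequality, for each $x$,
\[
\Pr\big(|v'(x)-v(x)|>\ell/2\big)\le4\exp(-c\ell^{2-r_2})\le\ell^{-r_2}.
\]
So for some choice of $v'$, we have $|v'-v|\le\ell/2$ outside a set $B$ of at most $K$ points. The set $T=\{|v'|>\ell/2\}\setminus B$ is contained in $M$, and it contains $\{|v|>\ell\}\setminus B$.

The number of possible pairs $(v',B)$, over all $v$, is at most
\[
\binom{4N+K}{K}\sum_{j\le K}\binom Nj\le\exp(CK\log\ell).
\]
Any fixed set $T$ contains at least $|T|/(2L)$ points at mutual distance at least $L$. It therefore lies in $M$ with probability at most $p^{|T|/(2L)}$. If $\ell_0$ is large, the probability that one of the possible sets $T$ has at least $N\ell^{-r_1}$ points and lies in $M$ is at most $\exp(-cN\ell^{-r_1})\le\exp(-cN^{1-r_1/2})$.

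There are $O(\log N)$ values of $\ell$. So with probability $1-o(1)$, every such $v$ satisfies
\[
\#\{|v|>\ell\}\le N\ell^{-r_1}+K\le3N\ell^{-r_1}
\]
for all of them. Summing over $\ell$ gives $\|v\|_r\le C$. \qed

\end{document}
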